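# The Cost of Sampling from a Robust Barycenter

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-unbalanced optimal transport (SUOT) barycenter averages $K$ distributions while down-weighting their outliers. Because of this reweighting, even perfectly trained transport maps yield barycenter samples only after a rejection step. We ask how many source samples one barycenter sample costs. We show that the $m$-congruence condition, which was introduced for training, also provides an *exact* sampler that pools all the sources. If $\mathcal L^*$ is the optimal value and $\tau$ is the unbalancedness parameter, this sampler uses on average $e^{\mathcal L^*/\tau}$ draws for the Kullback–Leibler (KL) penalty and at most $1+2\mathcal L^*/\tau$ for the $\chi^2$ penalty. This holds for all non-negative costs, all dimensions and all $K$. In the worst case no algorithm does better, even by a constant factor, and we determine the exact trade-off between draws from different sources. In contrast, with the KL penalty and equal weights, any sampler that uses one source, as the existing procedure does, needs order $\delta^{-(K-1)}$ draws in the worst case to reach error $\delta$.

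## 1 Introduction

Optimal transport barycenters (Agueh & Carlier, 2011) merge data from several sources into one distribution. In the balanced case, inference is immediate: a source sample passed through the optimal map is a barycenter sample.

Gazdieva et al. (2025) proposed a neural solver for a robust barycenter, in which each source $\mathbb P_k$ may be reweighted. Their $k$-th map transports a reweighted distribution $w_k\mathbb P_k$, which they sample by rejection from $\mathbb P_k$. This takes $\|w_k\|_\infty$ draws per output. That number is not controlled by the value of the problem, and it can be infinite for Gaussian sources. So we ask:

*Once the barycenter problem is solved, how many source samples does one barycenter sample cost?*

The answer comes from the $m$-congruence condition $\sum_k\lambda_kf_k\equiv m$, which Gazdieva et al. use to remove the barycenter from their training objective. The weight of a point sent to $y$ increases with the potential $f_k(y)$. Congruence therefore prevents all $K$ weights from being large at the same $y$. Each source may cover some part of the barycenter poorly, but together they cover all of it.

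Our **contributions** are the following.

1. We give an exact sampler that needs only the potentials and the maps. For the KL penalty its acceptance rate is $e^{-m/\tau}=e^{-\mathcal L^*/\tau}$ (§4.1).
2. We prove matching lower bounds against all adaptive algorithms. They give the exact set of sufficient per-source budgets for power penalties, the sharp price of omitting sources, and the worst-case optimality of our sampler for every smooth penalty (§4.2).
3. We bound the error of the sampler for arbitrary learned networks (§4.3). We also give Gaussian sources on which it is exactly optimal (§5).

**Notations.** We write $\overline K=\{1,\dots,K\}$, $f_{[1:K]}=(f_1,\dots,f_K)$ and $|n|=\sum_kn_k$. Throughout, $K\ge2$ and the weights $\lambda_k>0$ sum to one. The weighted power mean is $\langle v\rangle_s=(\sum_k\lambda_kv_k^s)^{1/s}$, with $\langle v\rangle_0=\prod_kv_k^{\lambda_k}$. Operations on vectors are coordinatewise. All spaces are Borel subsets of Euclidean spaces, and all functions and measures are Borel.

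## 2 Background

**Penalties.** Let $\psi:[0,\infty)\to[0,\infty]$ be convex, lower semicontinuous and superlinear, with $\psi(1)=0$. Assume that $\psi$ is finite at $0$ and near $1$, and that its conjugate $\overline\psi(t)=\sup_{u\ge0}\{ut-\psi(u)\}$ is continuously differentiable. Then $\omega=\overline\psi{}'$ is non-negative and non-decreasing, and $\omega(0)=1$. Set $D_\psi(w\mathbb P\|\mathbb P)=\int\psi(w)\,d\mathbb P$, and $D_\psi=\infty$ without absolute continuity.

The main examples are the power penalties with parameter $\tau>0$:
$$\psi_1(u)=\tau(u\log u-u+1),\qquad \psi_p(u)=\tau\,\frac{u^p-pu+p-1}{p(p-1)}\quad(p>1).$$
They have $\omega(t)=e^{t/\tau}$ and $\omega(t)=(1+(p-1)t/\tau)_+^{1/(p-1)}$, respectively. The cases $p=1$ and $p=2$ are KL and $\chi^2$.

### 2.1 Semi-unbalanced barycenters

Given probability measures $\mathbb P_k$ on $\mathcal X_k$ and costs $c_k:\mathcal X_k\times\mathcal Y\to[0,\infty)$, the SUOT barycenter problem is
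$$\mathcal L^*=\inf_{\mathbb Q}\mathcal B(\mathbb Q),\qquad \mathcal B(\mathbb Q)=\sum_k\lambda_k\inf_{\gamma:\,\gamma_y=\mathbb Q}\Big\{\int c_k\,d\gamma+D_\psi(\gamma_x\|\mathbb P_k)\Big\}.$$
Here $\mathbb Q$ is a probability measure on $\mathcal Y$, and $\gamma_x,\gamma_y$ are the marginals of $\gamma$.

A *solution* consists of a probability measure $\mathbb Q$, a number $m$, potentials $f_k:\mathcal Y\to\mathbb R$ and conditional plans $\gamma_k(\cdot|x)$ with the following properties.

- **(S1)** $\sum_k\lambda_kf_k\equiv m$.
- **(S2)** For every $x$, the measure $\gamma_k(\cdot|x)$ is concentrated on the maximizers of $f_k-c_k(x,\cdot)$. We denote the maximum by $t_k(x)$ and put $w_k=\omega(t_k)$.
- **(S3)** The plan $\gamma_k(dx,dy)=w_k(x)\gamma_k(dy|x)\mathbb P_k(dx)$ has second marginal $\mathbb Q$, and $f_k,c_k\in L^1(\gamma_k)$.

These are the optimality conditions in Theorem 2 of Gazdieva et al. (2025), where $t_k=-f_k^{c_k}$. We call a problem together with a solution a *solved problem*. The next lemma is routine.

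**Lemma 1 (Solutions and barycenters).** *In a solved problem, $\mathbb Q$ is a barycenter, the plans $\gamma_k$ are optimal, and*
$$m=\sum_k\lambda_k\Big[\int c_k\,d\gamma_k+\int t_kw_k\,d\mathbb P_k\Big],\qquad \mathcal L^*=m-\sum_k\lambda_k\int\overline\psi(t_k)\,d\mathbb P_k.\tag{1}$$
*If the maximizers in (S2) are unique, so is the barycenter. If the spaces are compact and the costs are continuous, every barycenter belongs to a solution.*

### 2.2 Computational setup

The *public data* of a solved problem are the spaces, costs, penalty, weights $\lambda_k$, potentials and conditional plans, together with $m$ and $\mathcal L^*$. A *sampler* is a randomized algorithm that knows the public data. It adaptively requests independent draws from the sources, stops almost surely, and outputs any point of $\mathcal Y$. Its computation is unrestricted.

A sampler has *budget* $n\in[0,\infty)^K\setminus\{0\}$ if, for each $k$, it requests at most $n_k$ draws from $\mathbb P_k$ in expectation. Its *error* is the total variation distance between the law of its output and $\mathbb Q$. It is *exact* if the error is zero.

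For fixed $\psi$ and $\lambda$, a budget is *sufficient at level $L$* if some sampler is exact with this budget on every solved problem with $\mathcal L^*\le L$.

## 3 Related Works

**Robust barycenters.** There are discrete solvers (Le et al., 2021), Gaussian solvers (Yang & Zhang, 2026) and neural solvers (Gazdieva et al., 2025; Montesuma, 2026). We know of no analysis of the number of source samples needed at inference. Geometric means are familiar in unbalanced transport from its homogeneous and semi-coupling formulations (Liero et al., 2018; Chizat et al., 2018; Friesecke et al., 2021). Theorem 6(a) below is a formula of that kind.

**Rejection sampling.** The best general guarantee for one proposal is due to Block & Polyanskiy (2023). If the target has KL divergence at most $D$ from the proposal, the worst-case cost of error $\delta$ is $\exp(\Theta(D/\delta))$ draws. For $\chi^2$ it is $D/\delta$ up to logarithms. These upper bounds apply here with $D$ of order $\mathcal L^*/\tau$, and both diverge as $\delta\to0$. We reach $\delta=0$ at finite cost. Theorem 2(b) is their lower-bound argument for selection rules, with several proposals. Theorem 2(c) removes the restriction to selection rules.

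Mixture proposals are classical (Vardi, 1985; Veach & Guibas, 1995) and have been used for rejection sampling (Chandak et al., 2024). Bounding a geometric mean of densities by their arithmetic mean is folklore; see Vyas et al. (2023) for related ways to combine generative models. What we add is that the optimality conditions of the barycenter problem supply an envelope without access to any density, and that this envelope is optimal.

## 4 Proposed Method

In §4.1 we construct the sampler, in §4.2 we show its optimality, and in §4.3 we treat learned networks. Appendix A contains the proofs.

### 4.1 Deriving the pooled sampler

For a budget $n$, define
$$R_n(y)=\sum_k\frac{n_k}{\omega(f_k(y))},$$
with $R_n(y)=\infty$ if some $\omega(f_k(y))$ vanishes.

> **Algorithm 1: Pooled rejection sampling.** Repeat until a point is accepted:
> 1. Choose $k$ with probability $n_k/|n|$. Draw $x\sim\mathbb P_k$ and $y\sim\gamma_k(\cdot|x)$.
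> 2. If $R_n(y)=\infty$, reject. Otherwise accept $y$ with probability
> $$\frac{\omega\big(f_k(y)-c_k(x,y)\big)}{\omega(f_k(y))\,\max\{1,R_n(y)\}}.$$

**Theorem 1 (Exactness of the pooled sampler).** *In a solved problem, one round of Algorithm 1 outputs a point according to the sub-probability measure $\min\{1,R_n\}\,\mathbb Q/|n|$. In particular, if $R_n\ge1$, the algorithm is exact and has budget $n$. This condition always holds for $n_k=\omega(m)$. It holds for $n_k=\lambda_k\omega(m)$ if $1/\omega$ is convex on $\{\omega>0\}$.*

*For $\psi=\psi_p$, the function $1/\omega$ is convex and $\mathcal L^*\le m\le p\mathcal L^*$.*

For KL we have $m=\mathcal L^*$. The rule is then to choose $k$ with probability $\lambda_k$ and to accept with probability
$$\frac{e^{-c_k(x,y)/\tau}}{\sum_j\lambda_j\,e^{(m-f_j(y))/\tau}}.\tag{2}$$
The acceptance rate is exactly $e^{-\mathcal L^*/\tau}$. A round evaluates one map and $K$ potentials, and no maximum of the weights has to be estimated.

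Suppose that $\mathcal Y=\mathbb R^D$, $c_k(x,y)=\frac12\|x-y\|^2$ and the potentials are differentiable. Then (S2) gives $x=y-\nabla f_k(y)$. One accepted point therefore also provides an exact sample from every plan $\gamma_k$ and every reweighted source $w_k\mathbb P_k$.

### 4.2 Optimality

We begin with an individual solved problem. Suppose that $\gamma_k(\cdot|x)=\delta_{T_k(x)}$ for all $k$ and that $\mathbb Q$ has no atoms. Let $\nu_k=(T_k)_\#\mathbb P_k$ be the image of the unweighted source. Let $r_k$ be the density with respect to $\mathbb Q$ of its absolutely continuous part. We set all $r_k=\infty$ on a $\mathbb Q$-null set that carries the singular parts. Define
$$\delta^*(n)=\int\Big(1-\sum_kn_kr_k\Big)_+d\mathbb Q .$$

**Theorem 2 (The optimal error on a given problem).** *In this setting:*

*(a) A sampler that is also told $r_{[1:K]}$ and $\delta^*(n)$ can reach error at most $\delta^*(n)$ with budget $n$.*

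*(b) Every sampler with budget $n$ that outputs the image $T_k(x)$ of one of its draws has error at least $\delta^*(n)$.*

*(c) For every $M\in\mathbb N$, there are $M$ solved problems with the same public data, the same $r_{[1:K]}$ and the same $\delta^*(n)$ as the given one, with the following property. Every sampler with budget $n$ on all of them has error at least $\delta^*(n)-1/M$ on one of them. If it may also evaluate source densities at $J$ points of its choice, the bound is $\delta^*(n)-(J+1)/M$.*

In the quadratic case above, $r_k=1/\omega(f_k-\frac12\|\nabla f_k\|^2)$ can be computed from the potentials.

Our main result describes all sufficient budgets.

**Theorem 3 (The exact budget region).** *Let $\psi=\psi_p$ and $L>0$. A budget $n$ is sufficient at level $L$ if and only if*
$$\prod_k\Big(\frac{n_k}{\lambda_k}\Big)^{\lambda_k}\ge e^{L/\tau}\quad(p=1),\qquad\quad \sum_k\lambda_k^{1/p}n_k^{1-1/p}\ge\Big(1+\frac{p(p-1)L}{\tau}\Big)^{1/p}\quad(p>1).\tag{3}$$
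*Algorithm 1 achieves every such budget. Necessity holds already for the quadratic cost on the real line. The smallest sufficient total budget is $\omega(pL)$, which equals $e^{L/\tau}$ for KL and $1+2L/\tau$ for $\chi^2$.*

Thus a scarce source can be spared by drawing more from the others. In the language of production functions, (3) is a Cobb–Douglas law for KL, and in general $p$ is the elasticity of substitution between sources.

For $p>1$, source $k$ alone is enough, at $\lambda_k^{-1/(p-1)}$ times the optimal cost. For KL no source can be omitted. To quantify this, let $S$ be a non-empty proper subset of $\overline K$. Let $N_S(\delta,L)$ be the infimum of $|n|$ over budgets supported on $S$ with which some sampler has error at most $\delta$ on every solved problem with $\mathcal L^*\le L$.

**Theorem 4 (The price of omitting sources).** *Let $\psi=\psi_1$ and $L>0$. Put $\alpha=\sum_{k\in S}\lambda_k$ and $H=e^{L/((1-\alpha)\tau)}$. For $0<\delta<(1-\alpha)(1-1/H)$,*
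$$\alpha\Big(\frac{(1-\alpha)(H-1)}{\delta}\Big)^{\frac{1-\alpha}{\alpha}}\le N_S(\delta,L)\le\alpha\Big(\frac{(1-\alpha)H}{\delta}\Big)^{\frac{1-\alpha}{\alpha}}.$$
*As $\delta\to0$, the ratio of $N_S(\delta,L)$ to the lower bound tends to $1$.*

For one source and equal weights, the exponent is $K-1$. The problems that force this cost come from two well-separated classes on the line whose proportions differ between the sources. This is the class imbalance that robust barycenters are designed to handle.

Next we go beyond power penalties.

**Theorem 5 (General penalties).** *Let $\psi$ be finite and differentiable on $(0,\infty)$, and let $L>0$.*

*(a) If $n$ is sufficient at level $L$, then Algorithm 1 is exact with budget $n$ on every solved problem with $\mathcal L^*<L$.*

*(b) The infimum of the total budgets sufficient at level $L$ is bounded uniformly in $K$ and $\lambda$ if and only if*
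$$\limsup_{u\to\infty}\frac{u\psi'(u)}{\psi(u)}<\infty.\tag{4}$$

Condition (4) is the doubling condition from the theory of Orlicz spaces. It fails for $\psi(u)=e^{u-1}-u$. So a penalty that punishes large weights much more severely than KL can make exact sampling more expensive.

### 4.3 Inference with learned networks

Let $\psi=\psi_1$. Take arbitrary conditional plans $\widehat\gamma_k(\cdot|x)$ and arbitrary $\widehat m$-congruent potentials $\widehat f_k$. By Jensen's inequality, (2) is still at most one, so the sampler can be run. Define
$$\mu_k(dy)=\int_{\mathcal X_k} e^{-c_k(x,y)/\tau}\,\widehat\gamma_k(dy|x)\,\mathbb P_k(dx),\qquad \widehat{\mathcal L}=\widehat m+\tau-\tau\sum_k\lambda_k\int e^{\widehat f_k/\tau}d\mu_k .$$
For deterministic maps, $\widehat{\mathcal L}$ is the training objective of Gazdieva et al. (2025). Let $Z$ be the mass of the geometric mean $\prod_k\mu_k^{\lambda_k}$, which is defined through densities with respect to any dominating measure. Assume $Z>0$, and put $\mathbb Q^\circ=Z^{-1}\prod_k\mu_k^{\lambda_k}$.

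**Theorem 6 (Quality of the output).** *(a) We have $\mathcal B(\mathbb Q^\circ)\le-\tau\log Z$. For the conditional plans of a solution, $\mathbb Q^\circ=\mathbb Q$ and $Z=e^{-\mathcal L^*/\tau}$.*

*(b) With the plans fixed, the supremum of $\widehat{\mathcal L}$ over $\widehat m$ and $\widehat m$-congruent potentials is $-\tau\log Z$. If $\widehat{\mathcal L}$ is within $\varepsilon$ of this supremum, the output law $\widehat{\mathbb Q}$ of rule (2) satisfies*
$$\mathrm{KL}(\mathbb Q^\circ\|\widehat{\mathbb Q})\le\frac{\varepsilon}{\tau\min_k\lambda_k}.$$

In particular, the output is close to a distribution whose barycenter objective is at most $\widehat{\mathcal L}+\varepsilon$.

Part (a) also bounds the cost $e^{\mathcal L^*/\tau}$. Replacing a fraction $\eta$ of each source by arbitrary outliers multiplies it by at most $1/(1-\eta)$. If $\mathcal X_k=\mathcal Y$ and $c_k(y,y)=0$, the identity maps show that it is at most $1/\int\prod_k\mathbb P_k^{\lambda_k}$, however small $\tau$ is.

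## 5 An Illustration on Gaussian Sources

The gap between pooled and single-source sampling appears already for centered Gaussians.

**Proposition 1.** *Let $\psi=\psi_1$ and $\lambda_k=1/K$, and use the quadratic cost on $\mathbb R^K$. For every $\tau>0$ and $\kappa\in(0,K-1)$, there are centered Gaussian sources for which:*

*(a) $\delta^*(n)=0$ implies $|n|\ge e^{\mathcal L^*/\tau}$, so rule (2) is optimal in the sense of Theorem 2;*

*(b) if $n$ is supported on one source and $\delta^*(n)\le\delta$, then $|n|\ge\delta^{-\kappa+o(1)}$ as $\delta\to0$.*

Appendix A.8 evaluates one such problem with $K=10$. Rule (2) returns an exact sample after fewer than **10.2** draws on average. Any rejection scheme that uses a single source needs more than **100,000** draws to reach an error of $1\%$.

## 6 Discussion

The congruence constant of the SUOT barycenter has an operational meaning: for power penalties, $\omega(m)$ source samples buy one exact barycenter sample, and in the worst case nothing cheaper exists. Reaching this rate requires no retraining. The results also bear on the choice of penalty, since the worst-case cost is exponential in $\mathcal L^*/\tau$ for KL and linear for $\chi^2$. Appendix B lists limitations.

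## A Proofs

### A.1 Proof of Lemma 1

Under $\gamma_k$ we have $f_k=c_k+t_k$. Hence $t_kw_k\in L^1(\mathbb P_k)$, and integrating (S1) gives the first identity in (1). Moreover,
$$-\psi(0)\le\overline\psi(t_k)=t_kw_k-\psi(w_k)\le t_kw_k,$$
so $\overline\psi(t_k)\in L^1(\mathbb P_k)$. The objective of the plans $\gamma_k$ is therefore $m-\sum_k\lambda_k\int\overline\psi(t_k)d\mathbb P_k$.

Let $\gamma_k'$ be competing plans with finite objective and marginals $w_k'\mathbb P_k$ and $\mathbb Q'$. Pointwise,
$$f_k\le c_k+t_k,\qquad t_kw_k'\le\psi(w_k')+\overline\psi(t_k).\tag{5}$$
Thus every $f_k^+$ is $\mathbb Q'$-integrable, and by (S1) so is every $f_k$. Integrating (5) and summing with weights $\lambda_k$ shows that the competing objective is at least $m-\sum_k\lambda_k\int\overline\psi(t_k)d\mathbb P_k$. Equality forces $w_k'=\omega(t_k)$ and forces $\gamma'_k$ to be concentrated on the maximizers in (S2). This proves optimality and the uniqueness claim.

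In the compact case, Theorem 1 of Gazdieva et al. (2025) states that $\mathcal L^*$ is the supremum of $\mathcal J=m-\sum_k\lambda_k\int\overline\psi(t_k)d\mathbb P_k$ over $m$ and continuous $m$-congruent potentials. We check that it is attained. Extend $\mathcal J$ to all continuous potentials by setting $m=\min\sum_k\lambda_kf_k$. The supremum is unchanged, because lowering $f_K$ to restore congruence does not decrease $\mathcal J$.

Replace $f_k$ by $\min_x\{c_k(x,\cdot)+t_k(x)\}\ge f_k$. This preserves $t_k$ and makes the potentials equicontinuous, with oscillation at most $\|c_k\|_\infty$. With $a_k=\max f_k$,
$$\mathcal J\le\sum_k\lambda_k\big[a_k-\overline\psi(a_k-\|c_k\|_\infty)\big].$$
Each bracket tends to $-\infty$ as $|a_k|\to\infty$, since $\psi$ is finite near $1$. The Arzelà–Ascoli theorem gives a maximizer, which we make congruent.

For any barycenter, optimal plans exist by compactness, and they satisfy (5) with equality almost everywhere. Disintegrate them. On the exceptional null sets and on $\{w_k=0\}$, use a measurable selection of maximizers. This gives a solution. ∎

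### A.2 Proof of Theorem 1

The acceptance probability lies in $[0,1]$, since $c_k\ge0$ and $\omega$ is non-decreasing. Under $\gamma_k$ we have $\omega(f_k(y))\ge w_k(x)>0$ almost surely, so $R_n<\infty$ holds $\mathbb Q$-almost everywhere. By (S2), the numerator in step 2 is $w_k(x)$. By (S3), one round outputs the measure
$$\sum_k\frac{n_k}{|n|}\cdot\frac{\mathbb Q(dy)}{\omega(f_k(y))\max\{1,R_n(y)\}}=\frac{\min\{1,R_n(y)\}}{|n|}\,\mathbb Q(dy).$$
If $R_n\ge1$, the output has law $\mathbb Q$ and the number of rounds has mean $|n|$. By Wald's identity, source $k$ is used $n_k$ times on average.

Fix $y$ with $R_n(y)<\infty$. By (S1), some $k$ has $f_k(y)\le m$, which gives $R_n(y)\ge1$ for $n_k=\omega(m)$. If $1/\omega$ is convex, then $\sum_k\lambda_k/\omega(f_k(y))\ge1/\omega(m)$, which handles $n_k=\lambda_k\omega(m)$.

For $\psi_p$, convexity of $1/\omega$ is clear from its formula. Direct computation gives $t_kw_k=p\,\psi_p(w_k)+\tau(w_k-1)$, also where $w_k=0$. Since $\int w_k\,d\mathbb P_k=1$, identity (1) becomes
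$$m=\sum_k\lambda_k\Big[\int c_k\,d\gamma_k+p\,D_\psi(w_k\mathbb P_k\|\mathbb P_k)\Big]\in[\mathcal L^*,p\mathcal L^*].\tag{6}$$
∎

### A.3 Proof of Theorem 2

Put $\rho=\sum_kn_kr_k$ and $A=\{\rho<1\}$. Then $\nu_k|_A\ll\mathbb Q$ and
$$\delta^*:=\delta^*(n)=\mathbb Q(A)-\sum_kn_k\nu_k(A).$$

**(a)** With probability $\delta^*$, output a fixed point without drawing. Otherwise repeat the following until acceptance: choose $k$ with probability $n_k/|n|$, draw $x\sim\mathbb P_k$, and accept $y=T_k(x)$ with probability $1/\max\{1,\rho(y)\}$.

One round outputs the measure $\min\{1,\rho\}\mathbb Q/|n|$, whose mass is $(1-\delta^*)/|n|$. So the overall budget is $n$. The law of the output dominates $\min\{1,\rho\}\mathbb Q$, so the error is at most $\delta^*$.

**(b)** Call a draw $x$ from source $k$ a *hit* if $T_k(x)\in A$. Each draw is independent of the decision to request it. Hence the expected number of hits, and so the probability of any hit, is at most $\sum_kn_k\nu_k(A)$. The output can lie in $A$ only after a hit. Testing on $A$ gives the claim.

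**(c)** By Lyapunov's convexity theorem (Lyapunov, 1940), given finitely many finite atomless signed measures on $A$, there is a partition $A_1,\dots,A_M$ that splits each of them into $M$ equal parts. Apply this to the restrictions to $A$ of
$$\mathbb Q,\qquad \nu_k,\qquad (T_k)_\#\big(\overline\psi(t_k)\mathbb P_k\big)\qquad(k\in\overline K).$$
All of these are absolutely continuous with respect to $\mathbb Q$, hence atomless. Put
$$g_i=\mathbf 1_{A^c}+M\mathbf 1_{A_i},\qquad\mathbb P_k^i=(g_i\circ T_k)\,\mathbb P_k,\qquad \mathbb Q^i=g_i\,\mathbb Q .$$
These are probability measures, and (S1)–(S3) hold with the original $m$, $f_k$ and $T_k$. By (1), the value $\mathcal L^*$ is unchanged. Since $\nu_k^i=g_i\nu_k$, the functions $r_k$ and the number $\delta^*$ are unchanged too.

We couple the $M$ runs of the sampler. The measures $\mathbb P_k^i$ coincide outside $T_k^{-1}(A)$. So the runs can share their internal randomness, the positions of the hits in each stream of draws, and all draws that are not hits.

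Consider also a reference run with the same randomness. It is stopped at its first hit. Its density queries are answered by $0$ on $T_k^{-1}(A)$ and by the original density elsewhere. Let $V$ be the set of $i$ for which the reference run queries a point of $T_k^{-1}(A_i)$ in some source $k$, or outputs a point of $A_i$. Then $|V|\le J+1$, so some $i$ has $\Pr(i\in V)\le(J+1)/M$.

Run $i$ agrees with the reference run until a hit occurs or a point of $T_k^{-1}(A_i)$ is queried. So if it outputs a point of $A_i$ without a hit, then $i\in V$. As in (b),
$$\Pr(\text{run $i$ outputs a point of }A_i)\le\sum_kn_k\nu_k(A)+\frac{J+1}{M}.$$
Since $\mathbb Q^i(A_i)=\mathbb Q(A)$, the claim follows. ∎

**Remark 1.** The proof of (c) is local. Suppose that a set $A$ is reached only by inputs with deterministic conditional plans, and that the measures $\nu_k|_A$ are atomless. Then the same argument gives $M$ solved problems with the same public data and the error bound $\mathbb Q(A)-\sum_kn_k\nu_k(A)-1/M$.

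### A.4 Proof of Theorem 3

All our worst-case examples come from one construction.

**Lemma 2 (Class problems).** *Let $\psi$ be finite and differentiable on $(0,\infty)$. Take finitely many masses $q_j>0$ and vectors $r^j\in(0,\infty)^K$ with $\sum_jq_j=1$ and $\sum_jq_jr^j=\mathbf 1$. Put*
$$\sigma_j=\sum_k\lambda_k\psi'(1/r^j_k),\qquad m=\max_j\sigma_j,\qquad C_j=m-\sigma_j .$$
*There is a solved problem with quadratic costs, deterministic maps, congruence constant $m$ and a unique, atomless barycenter. The barycenter gives mass $q_j$ to an interval $I_j$, on which $r_k=r_k^j$. The value is*
$$\mathcal L^*=\sum_jq_j\Big[C_j+\sum_k\lambda_k\,r_k^j\,\psi(1/r_k^j)\Big].\tag{7}$$
*If all $C_j$ vanish, the problem lives on the real line and its transport cost is zero.*

*Proof.* Let $\mathcal Y=\mathbb R$ be the horizontal axis of $\mathcal X_k=\mathbb R^2$, and let $I_j=[j\Delta,j\Delta+1]$. Take a smooth partition of unity $(\zeta_j)$ on $\mathbb R$ with $\zeta_j=1$ near $I_j$ and $\|\zeta_j''\|_\infty=O(\Delta^{-2})$. Set
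$$\mathbb P_k=\sum_jq_jr_k^j\,\mathrm{Unif}\big(I_j\times\{\sqrt{2C_j}\}\big),\qquad f_k=\sum_j\big(\psi'(1/r^j_k)+C_j\big)\zeta_j .$$
Then (S1) holds. For large $\Delta$, the function $f_k-\frac12\|x-\cdot\|^2$ is strongly concave. For $x$ in class $j$, its critical point is the horizontal coordinate of $x$. On that class, $t_k=\psi'(1/r_k^j)$ and $w_k=1/r_k^j$. So (S3) holds with $\mathbb Q=\sum_jq_j\mathrm{Unif}(I_j)$, and Lemma 1 gives the rest. ∎

We now prove the theorem. Put $W=\omega(pL)>1$. Condition (3) reads $\langle n/\lambda\rangle_{1-1/p}\ge W$. For $v\in(0,\infty)^K$, Hölder's inequality (the AM–GM inequality if $p=1$) gives
$$\sum_k\frac{n_k}{v_k}\ge\frac{\langle n/\lambda\rangle_{1-1/p}}{\langle v\rangle_{p-1}},\tag{8}$$
with equality when $v$ is proportional to $(n/\lambda)^{1/p}$.

**Sufficiency.** If $R_n(y)<\infty$, put $v_k=\omega(f_k(y))$. By (S1) and (6), $\langle v\rangle_{p-1}=\omega(m)\le W$. Hence $R_n(y)\ge1$ by (8), and Theorem 1 applies.

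**Necessity.** Suppose that (3) fails. After increasing $n$ slightly, we may assume that all $n_k$ are positive. The equality case of (8) gives a vector $r^1$ with
$$\langle1/r^1\rangle_{p-1}=W,\qquad\sum_kn_kr^1_k<1 .$$
For small $\eta>0$, the vector $r'=\mathbf 1+\eta(\mathbf 1-r^1)$ is positive and satisfies $\langle1/r'\rangle_{p-1}<W$. The line through $r'$ in direction $e_1-e_2$ meets $(0,\infty)^K$ in a bounded segment, and $\langle1/r\rangle_{p-1}\to\infty$ at both of its ends. So $r'$ lies strictly between two positive vectors $r^2,r^3$ with $\langle1/r^j\rangle_{p-1}=W$.

It follows that $\mathbf 1=(r'+\eta r^1)/(1+\eta)$ is a convex combination of $r^1,r^2,r^3$ with positive coefficients. Apply Lemma 2. All $\sigma_j$ equal $\psi'(W)=pL$, so all $C_j$ vanish, and (6) gives $\mathcal L^*=L$. The first class gives $\delta^*(n)>0$. By Theorem 2(c), $n$ is not sufficient.

Finally, $\langle n/\lambda\rangle_{1-1/p}\le\langle n/\lambda\rangle_1=|n|$, with equality for $n$ proportional to $\lambda$. So the smallest total budget is $W$. ∎

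### A.5 Proof of Theorem 4

Put $\beta=\alpha/(1-\alpha)$.

**Upper bound.** Let $N$ be the claimed upper bound. Set $n_k=\lambda_kN/\alpha$ on $S$ and $n_k=\lambda_k\delta/(1-\alpha)$ off $S$. This budget satisfies (3) with equality. Run Algorithm 1, but stop and output a fixed point as soon as it asks for a source outside $S$. This happens with probability at most $\sum_{k\notin S}n_k=\delta$.

**Lower bound.** Let $n$ be supported on $S$, with $N=|n|$ below the claimed lower bound. By the restriction on $\delta$, we may increase $n$ so that $(N/\alpha)^\beta>H$ while $N$ stays below that bound. Put $r=\alpha/N<1$ and $s=r^{-\beta}/H>1$. For $\eta\in[0,1/s]$, put
$$r'=\frac{1-\eta r}{1-\eta}\ge1,\qquad s'=\frac{1-\eta s}{1-\eta}.$$
The product $s'(r')^\beta$ equals $1$ at $\eta=0$ and $0$ at $\eta=1/s$. Choose $\eta$ where it equals $1/H$. Then $1-\eta s\le s'\le1/H$, so $\eta\ge(H-1)r^\beta$.

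Apply Lemma 2 with masses $\eta$ and $1-\eta$. The first vector equals $r$ on $S$ and $s$ elsewhere. The second equals $r'$ on $S$ and $s'$ elsewhere. Both classes have $\sigma_j=(1-\alpha)\tau\log H=L$, so $\mathcal L^*=m=L$. Moreover,
$$\delta^*(n)\ge\eta(1-Nr)\ge(1-\alpha)(H-1)(\alpha/N)^\beta>\delta .$$
Theorem 2(c) gives the lower bound.

**Asymptotics.** In a solved problem with $\mathcal L^*\le L$, put
$$u=\frac1\alpha\sum_{k\in S}\lambda_ke^{-f_k/\tau},\qquad \tilde u=\frac1{1-\alpha}\sum_{k\notin S}\lambda_ke^{-f_k/\tau}.$$
By (S2) and (S3), $\int e^{-f_k/\tau}d\mathbb Q=\iint e^{-c_k/\tau}\gamma_k(dy|x)\mathbb P_k(dx)\le1$. So $u$ and $\tilde u$ have $\mathbb Q$-integral at most one. The AM–GM inequality and (S1) give $u^\alpha\tilde u^{1-\alpha}\ge e^{-L/\tau}$, that is, $u^{-\beta}\le H\tilde u$.

Hence the non-negative function $\phi=u^{-\beta}-1+\beta(u-1)$ has integral at most $H-1$. On $\{u\le1/N\}$ we have $\phi\ge u^{-\beta}(1-(1+\beta)N^{-\beta})$. Also $(1-z)_+\le(1-\alpha)\alpha^\beta z^{-\beta}$ for all $z>0$, since $(1-z)z^\beta$ is maximal at $z=\alpha$. For large $N$, we obtain
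$$\int(1-Nu)_+\,d\mathbb Q\le\delta_N:=\frac{(1-\alpha)(H-1)(\alpha/N)^\beta}{1-(1+\beta)N^{-\beta}} .$$
Run Algorithm 1 with $n_k=\lambda_kN/\alpha$ on $S$ and $n_k=0$ elsewhere, so that $R_n=Nu$. By Theorem 1, it has error at most $\delta_N$ and budget $n/(1-\delta_N)$. Solving $\delta_N=\delta$ for $N$ gives the claim. ∎

### A.6 Proof of Theorem 5

**(a)** By Theorem 1, it is enough to show that $R_n\ge1$. Suppose that $R_n(y)<1$ in a solved problem with $\mathcal L^*<L$. Put $r^1_k=1/\omega(f_k(y))$. Then $\sum_kn_kr_k^1<1$ and, in the notation of Lemma 2, $\sigma_1=m$. For small $\eta>0$, let $\Pi$ be the class problem with vectors $r^1$ and $\mathbf 1+\eta(\mathbf 1-r^1)$, and masses $\eta/(1+\eta)$ and $1/(1+\eta)$. Note that $\sigma_2\to0$ as $\eta\to0$.

If $m>0$, then $\Pi$ has congruence constant $m$ for small $\eta$. Form the disjoint union of the original problem and $\Pi$, with masses $1-\varepsilon$ and $\varepsilon$. For $x$ and $y'$ in different parts, set $c_k(x,y')=1+(f_k(y')-t_k(x))_+$. The two solutions combine into a solution of the union. By (1), its value is the corresponding mixture of the two values, and so is below $L$ for small $\varepsilon$. Remark 1 with $A=I_1$ contradicts the sufficiency of $n$.

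If $m\le0$, first scale $r^1$ down until $\sigma_1=L/2$. By (7), the value of $\Pi$ then tends to $L/2$ as $\eta\to0$. So $\Pi$ itself contradicts sufficiency, by Theorem 2(c).

**(b) Suppose that (4) holds.** Then there are $b\ge1$ and $b'>0$ with $t\omega(t)\le b\,\psi(\omega(t))+b'$ for all $t$. By (1), $m\le bL+b'$ whenever $\mathcal L^*\le L$. Put $B=bL+b'+\psi(0)$. For $t<0$,
$$|t|\,\omega(t)\le\int_t^0\omega=-\overline\psi(t)\le\psi(0).$$
Fix $y$ and put $\Sigma=\sum_k\lambda_k/\omega(f_k(y))$. If $\Sigma<1$, the last display gives $\sum_k\lambda_kf_k^-(y)\le\psi(0)$, and hence $\sum_k\lambda_kf_k^+(y)\le B$. By Markov's inequality, the indices with $f_k(y)\le2B$ have total weight at least $1/2$. So $\Sigma\ge1/(2\omega(2B))$, which also holds trivially if $\Sigma\ge1$. By Theorem 1, the budget $n_k=2\omega(2B)\lambda_k$ is sufficient. Its total does not depend on $K$ or $\lambda$.

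**Suppose that (4) fails.** Fix $W>1$ and take $u>W$. Since $\overline\psi$ is differentiable, $\psi'$ is strictly increasing. So we may set $K=2$ and $\lambda_1=\psi'(W)/\psi'(u)\in(0,1)$. Apply Lemma 2 with
$$q=(1-2\eta,\ \eta,\ \eta),\qquad r^1=(1/u,\ 1),\quad r^2=(1/W,\ 1/W),\quad r^3=(z,\ 2-1/W),$$
where $\eta z=1-(1-2\eta)/u-\eta/W$. For small $\eta$, we have $\sigma_1=\sigma_2=\psi'(W)>\sigma_3$.

As $\eta\to0$, we have $\eta z\to1-1/u$ and $z^{-1}|\psi'(1/z)|\le\psi(0)-\psi(1/z)\to0$. Hence $\eta C_3\to0$, and (7) gives
$$\mathcal L^*\longrightarrow\psi'(W)\Big[\frac{\psi(u)}{u\psi'(u)}+\frac{(1-1/u)\,\psi(0)}{\psi'(u)}\Big].$$
Since (4) fails and $\psi'(u)\to\infty$, we can choose $u$ and then $\eta$ so that $\mathcal L^*\le L$. On the second class, $\sum_kn_kr_k=|n|/W$. By Theorem 2(c), every sufficient budget for these weights has $|n|\ge W$. As $W$ was arbitrary, the proof is complete. ∎

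### A.7 Proof of Theorem 6

We identify measures with their densities with respect to $\sum_k\mu_k$, and write $q$ for the density of $\mathbb Q^\circ$.

**(a)** The functions $\ell_k=\log(q/\mu_k)$ have $\mathbb Q^\circ$-integrable negative parts, and $\sum_k\lambda_k\ell_k=-\log Z$ holds $\mathbb Q^\circ$-almost everywhere. So each $\ell_k$ is integrable.

Let $\pi_k=\widehat\gamma_k(dy|x)\mathbb P_k(dx)$ and $\gamma_k'=(q/\mu_k)(y)\,e^{-c_k/\tau}\pi_k$. The plan $\gamma'_k$ has second marginal $\mathbb Q^\circ$. By the data-processing inequality,
$$\int c_k\,d\gamma_k'+\tau\mathrm{KL}((\gamma_k')_x\|\mathbb P_k)\le\int c_k\,d\gamma_k'+\tau\mathrm{KL}(\gamma_k'\|\pi_k)=\tau\int\ell_k\,d\mathbb Q^\circ .$$
Summing with weights $\lambda_k$ gives the inequality. For a solution, $\mu_k=e^{-f_k/\tau}\mathbb Q$. The geometric mean is then $e^{-m/\tau}\mathbb Q$, and $m=\mathcal L^*$.

**(b)** Put $q_k=e^{\widehat f_k/\tau}\mu_k$ and $d(a,b)=a\log(a/b)-a+b\ge0$. Congruence gives
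$$-\tau\log Z-\widehat{\mathcal L}=\tau\sum_k\lambda_k\int d(q,q_k)\ge0 .\tag{9}$$
To see that the left side can be made small, take $\widehat m=-\tau\log Z$ and $\widehat f_k=\widehat m+\tau\sum_j\lambda_j\log\frac{\mu_j+\eta}{\mu_k+\eta}$. Then $\int q_k\le Z^{-1}\int\prod_j(\mu_j+\eta)^{\lambda_j}\to1$ as $\eta\to0$. This identifies the supremum.

For general potentials, one round of rule (2) outputs the measure $e^{-\widehat m/\tau}\,\bar q$, where
$$\bar q=\sum_k\chi_kq_k,\qquad\chi_k=\frac{\lambda_ke^{-\widehat f_k/\tau}}{\sum_j\lambda_je^{-\widehat f_j/\tau}} .$$
Let $z=\int\bar q$, so that $\widehat{\mathbb Q}=\bar q/z$. By convexity of $d(a,\cdot)$ and (9),
$$\mathrm{KL}(\mathbb Q^\circ\|\widehat{\mathbb Q})+(z-1-\log z)=\int d(q,\bar q)\le\sum_k\int d(q,q_k)\le\frac{\varepsilon}{\tau\min_k\lambda_k}.$$
The term in parentheses is non-negative. ∎

### A.8 Proof of Proposition 1

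Choose $\theta\in(0,1)$ and $0<a<1<b$ with $a+(K-1)b=K$ and $\kappa=(K-1)\theta a/b$. Put $v=\theta\tau/(b(b-1))$, so that
$$a(1-a)/\tau=\kappa/v,\qquad b(1-b)/\tau=-\theta/v .$$
Let $\Lambda_k$ be the diagonal matrix with $a$ in position $k$ and $b$ elsewhere. Let $\nu_k$ be the centered Gaussian with independent coordinates, with variance $v/(1+\kappa)$ in position $k$ and $v/(1-\theta)$ elsewhere. Define
$$\mathbb P_k=(\Lambda_k)_\#\nu_k,\qquad\mathbb Q=\mathcal N(0,vI),\qquad f_k(y)=m+\tfrac12y^\top(I-\Lambda_k)y,$$
where $e^{m/\tau}=\big((1+\kappa)(1-\theta)^{K-1}\big)^{-1/2}$.

Condition (S1) holds because the $\Lambda_k$ average to $I$. The unique maximizer in (S2) is $y=\Lambda_k^{-1}x$, and $t_k(x)=m+\frac12y^\top\Lambda_k(I-\Lambda_k)y$. Hence
$$w_k(x)=e^{m/\tau}\exp\Big(\frac{\kappa y_k^2-\theta\sum_{j\ne k}y_j^2}{2v}\Big)=\frac{d\mathbb Q}{d\nu_k}(y),$$
which is (S3).

The functions $r_k$ are continuous, and $r_k(0)=e^{-m/\tau}=e^{-\mathcal L^*/\tau}$ for every $k$. This proves (a).

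For (b), let $\overline\Phi$ be the standard Gaussian tail, and let $n$ be supported on source $k$. Integrating over $\{|y_k|>z\sqrt v\}$ gives
$$\delta^*(n)\ge2\overline\Phi(z)-2|n|\,\overline\Phi\big(z\sqrt{1+\kappa}\big).\tag{10}$$
Choose $z$ with $\overline\Phi(z)=\delta$. Then $\overline\Phi(z\sqrt{1+\kappa})=\delta^{1+\kappa+o(1)}$, which proves (b). ∎

For the numbers in §5, take $K=10$, $\theta=1/2$, $a=80/89$ and $b=90/89$. Then $\kappa=4$ and $e^{\mathcal L^*/\tau}=\sqrt{512/5}<10.2$. At $z=2.5$ we have $2\overline\Phi(z)>0.0124$. The bound $\overline\Phi(s)\le e^{-s^2/2}/(s\sqrt{2\pi})$ gives $2\overline\Phi(z\sqrt5)<2.4\cdot10^{-8}$. By (10) and Theorem 2(b), an error of $0.01$ requires $|n|>10^5$.

## B Limitations and Future Research Directions

We count draws at inference and do not bound the cost of training. The lower bounds assume no prior model of the sources. A sampler that knows them to be Gaussian, for example, can exploit this, and the problems built in Theorem 2(c) leave that family.

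If $\omega$ is bounded, as for the Softplus penalty in the image experiments of Gazdieva et al. (2025), single-source rejection already costs at most $\sup\omega$. Our separations concern unbounded $\omega$, including the KL penalty of their other experiments.

Theorem 6 is proved only for KL, and we have not tested the sampler on trained networks. It remains open whether structure in the sources, such as log-concavity, allows a cost polynomial in $\mathcal L^*/\tau$ for the KL penalty.
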